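# A Short Proof of Ex Post Stability in Proof-of-Stake Delegation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a proof-of-stake system with delegation, a stakeholder may run a pool, delegate to other pools, or stay idle. Kiayias, Koutsoupias, Marmolejo-Cossio and Stouka model this choice by *proper delegation games*. Their main theorem says that a prescribed set of pool operators is part of a pure Nash equilibrium of such a game if the pools' total deficit is positive and the available delegation lies between their total deficit and total capacity. We give a short, self-contained proof of this theorem under the same hypotheses. We assign each player a benchmark, given by one formula for all three roles. In the profile we construct, every player earns at least their benchmark and no deviation pays more. This replaces the role-by-role analysis of best responses in the original proof.

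## 1 Introduction

Many proof-of-stake blockchains let users entrust their stake to a stake pool operator (SPO) in return for part of the pool's rewards. A designer who fixes the reward scheme would like to know which sets of operators can persist. An operator needs enough delegation to make running a pool worthwhile. When pool rewards are capped, too much delegation is also harmful, since the excess must be paid but brings in nothing.

Kiayias, Koutsoupias, Marmolejo-Cossio and Stouka [4] call the resulting lower and upper limits the *deficit* and *capacity* of a pool. For their class of proper delegation games, they show that a rule $f$ for selecting operators is consistent with a pure Nash equilibrium whenever
$$0<Def(f)\le Del(f)\le Cap(f).$$
The three quantities are the total deficit, the total stake available for delegation, and the total capacity. This is the main theorem of [4] and the basis of its experiments. Our purpose is to prove it more simply.

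### 1.1 Related Work and Motivation

The games of [4] are a variant of the reward sharing schemes of Brünjes et al. [1], with operators' margins set by the system. Other models of pool formation include that of Gersbach, Mamageishvili and Schneider [2], which has malicious agents, and the oceanic games of Kiayias et al. [3]. We use no results from these papers.

The only earlier proof of the theorem that we know is the original. It rests on five lemmas, an observation and an intermediate theorem, which treat infeasible pools, idle players, delegators and operators in turn.

We take from [4] the model, the statement and the shape of the equilibrium. The elementary estimates on solo pools and on a new delegator's effect on rewards also occur within its lemmas. For operators, our benchmark is a shift of the "gap" defined there. Certifying an equilibrium by an upper bound on deviation payoffs is a standard device. Our contribution is to show that one such bound serves every player here, so that the intermediate theory of best responses can be dropped.

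### 1.2 Overview

The benchmark of a player is the largest of three numbers: their idle utility, their earnings at the current delegation rate, and their profit from a solo pool run at the minimum cost. It simplifies the argument in three ways.

- **Deviations are only bounded.** The original proof ranks deviations against one another and evaluates them, splitting into cases according to whether the deviator holds more stake than the largest delegator. An upper bound needs neither the ranking nor these cases.
- **Feasibility is automatic.** An operator who can pay the full delegation rate and still earn their benchmark has a feasible pool. No lemma about infeasible pools is needed.
- **Deficit and capacity are two linear constraints.** After paying the full rate, an operator keeps the minimum of two affine functions of the pool's delegation. The deficit controls one and the capacity controls the other. This replaces the case analysis of a piecewise linear function.

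### 1.3 Roadmap of the Proof

Section 2 describes the game. Section 3 introduces the benchmark and proves two short lemmas about it. Section 4 states and proves the theorem, and Section 5 comments on its hypotheses.

## 2 The Delegation Game

We recall the model of [4]. Player $i\in[n]$ has stake $s_i>0$, pool operation cost $c_i>0$ and idle utility $\epsilon_i>0$. A public constant $c_{min}\ge0$ satisfies $c_{min}\le c_i$ for all $i$.

**Player Strategies.** Each player $i$ is idle, an SPO, or a delegator. A delegator chooses amounts $d_i(j)\ge0$, for $j\ne i$, that sum to $s_i$. In a strategy profile $\mathbf p$, pool $j$ is *active* if $j$ is an SPO, and $\beta_j$ denotes the total stake delegated to it.

**Rewards.** Fix functions $a,b:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ and a cap $\tau>\max_i s_i$. Write
$$a_i=a(s_i),\qquad b_i=b(s_i),\qquad t_i=\tau-s_i>0,\qquad \alpha_i=\frac{a_i-c_{min}}{s_i}.$$
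An active pool $j$ with delegation $\beta$ receives
$$\rho_j(\beta)=a_j+b_j\min\{\beta,t_j\}.$$
The *rate* $r(\mathbf p)$ is the largest $\alpha_i$ among the delegators, or $0$ if there are none. An inactive pool pays $y_j=0$ per unit of delegated stake. An active pool pays
$$y_j=\min\left\{r(\mathbf p),\ \frac{\rho_j(\beta_j)}{s_j+\beta_j}\right\}$$
per unit, and its operator keeps the rest. An active pool is *feasible* if $y_j=r(\mathbf p)$. The two terms of this minimum give exactly the feasible and infeasible cases of [4, Definition 7].

**Utilities.** The utility of player $i$ is
$$
u_i(\mathbf p)=\begin{cases}
\epsilon_i&\text{if $i$ is idle,}\\
\sum_{j\ne i} y_j\,d_i(j)&\text{if $i$ is a delegator,}\\
\rho_i(\beta_i)-y_i\beta_i-c_i&\text{if $i$ is an SPO.}
\end{cases}
$$
A profile is a *pure Nash equilibrium* (PNE) if no player can raise their utility by changing only their own action.

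**Definition 1 (Proper delegation game).** The game above is *proper* if, for each cost $c$, the function $\alpha(s,c)=(a(s)-c)/s$ is increasing in $s$ on $(0,\max_i s_i]$.

## 3 Equilibria in Proper Delegation Games

### 3.1 A Sufficient Condition for Pure Nash Equilibrium

**Definition 2 (Benchmark).** The *benchmark* of player $i$ at rate $r$ is
$$v_i(r)=\max\{\epsilon_i,\ rs_i,\ \alpha_is_i\}.$$

**Lemma 3 (Deviation bound).** *Let $\mathbf p$ be a profile with rate $r$ in which no stake is delegated to an inactive pool. A player $i$ who switches to a different action obtains at most $v_i(r)$. Hence $\mathbf p$ is a PNE if $u_i(\mathbf p)\ge v_i(r)$ for all $i$.*

*Proof.* Becoming idle yields $\epsilon_i$. A newly opened pool has no delegation, so opening one yields $a_i-c_i\le\alpha_is_i$. After a switch to any delegation, the rate is at most $\max\{r,\alpha_i\}$, because only $i$ can have joined the delegators. Every pool then pays at most $\max\{r,\alpha_i,0\}$ per unit, so $i$ obtains at most $\max\{rs_i,\alpha_is_i,0\}\le v_i(r)$. ∎

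### 3.2 Pool Deficit and Capacity

Fix a rate $r>0$. The *gap* of player $j$ is
$$G_j=v_j(r)+c_j-a_j.$$
Substituting $a_j=\alpha_js_j+c_{min}$ recovers the expression used in [4]:
$$G_j=\max\bigl\{\epsilon_j+c_j-a_j,\ \max\{r-\alpha_j,0\}\,s_j+c_j-c_{min}\bigr\}\ge0 .$$

**Definition 4 (Pool deficit and capacity).** If $(b_j-r)t_j\ge G_j$, the *deficit* and *capacity* of pool $j$ at rate $r$ are
$$\beta_j^-=\frac{G_j}{b_j-r},\qquad \beta_j^+=\frac{b_jt_j-G_j}{r},$$
where $0/0$ is read as $0$. Otherwise $\beta_j^-=\infty$ and $\beta_j^+=-\infty$.

**Lemma 5 (Operators meet the benchmark).** *Suppose $r>0$ and $\beta_j^-<\infty$. Then $0\le\beta_j^-\le\beta_j^+<\infty$. In any profile $\mathbf p$ with rate $r$ in which $j$ is an SPO and $\beta_j^-\le\beta_j\le\beta_j^+$, we have $y_j=r$ and $u_j(\mathbf p)\ge v_j(r)$.*

*Proof.* A finite deficit means $(b_j-r)t_j\ge G_j\ge0$. Hence $b_j\ge r$ and $0\le\beta_j^-\le t_j\le\beta_j^+<\infty$. The two bounds on $\beta_j$ make both terms of the following minimum at least $G_j$:
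$$
\rho_j(\beta_j)-r\beta_j=a_j+\min\{(b_j-r)\beta_j,\ b_jt_j-r\beta_j\}\ \ge\ a_j+G_j=v_j(r)+c_j. \tag{1}
$$
The right side is at least $rs_j$, so $\rho_j(\beta_j)\ge r(s_j+\beta_j)$ and $y_j=r$. Now (1) says that $u_j(\mathbf p)\ge v_j(r)$. ∎

## 4 The Bayesian Setting

In a *Bayesian proper delegation game*, the types $(s_i,c_i,\epsilon_i)$ are independent draws from a common distribution, and the resulting proper delegation game is then played. The theorem concerns one draw at a time, so the distribution plays no part in the proof.

**Definition 6 (Ex post SPO stability).** A *partial ex ante strategy* is a function $f$ from types to $\{0,1\}$. For a given draw, let $S=\{i: f(s_i,c_i,\epsilon_i)=1\}$. Then $f$ is *ex post SPO stable* for this draw if some PNE has exactly $S$ as its set of SPOs.

**Definition 7 (Total delegation, deficit and capacity).** Given $f$ and a draw, let
$$W=\{i\notin S:\alpha_is_i\ge\epsilon_i\},\qquad r=\max_{i\in W}\alpha_i,\qquad D=\{i\notin S: rs_i\ge\epsilon_i\},$$
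with $r=0$ if $W$ is empty. Taking deficits and capacities at rate $r$, set
$$Del(f)=\sum_{i\in D}s_i,\qquad Def(f)=\sum_{j\in S}\beta_j^-,\qquad Cap(f)=\sum_{j\in S}\beta_j^+ .$$

In [4] the rate is written $\alpha(s^*,c_{min})$, where $s^*$ is the largest stake in $W$. This equals our $r$ by Definition 1. If $r=0$ then $Del(f)=0$, and the hypothesis below fails however the other two totals are interpreted. The displayed formula for $Cap(f)$ in [4] has $\beta^-$ in place of $\beta^+$, a misprint, as its proof shows. The literal version also follows from ours, since a finite deficit is at most the capacity.

We can now prove the main theorem of [4, Section 4].

**Theorem 8.** *Let $f$ be a partial ex ante strategy for a Bayesian proper delegation game. Then $f$ is ex post SPO stable for every draw of types that satisfies*
$$0<Def(f)\le Del(f)\le Cap(f).$$

*Proof.* Since $Del(f)>0$, the set $D$ is nonempty. Thus $r>0$ and $r=\alpha_k$ for some $k\in W$.

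Since $Def(f)\le Del(f)<\infty$, Lemma 5 applies to every $j\in S$. The nonempty intervals $[\beta_j^-,\beta_j^+]$, $j\in S$, add up to $[Def(f),Cap(f)]$, so we can choose a number $\beta_j$ in each with $\sum_{j\in S}\beta_j=Del(f)$. Let $\mathbf p$ be the profile in which the players of $S$ are SPOs, each $i\in D$ delegates $s_i\beta_j/Del(f)$ to each pool $j\in S$, and everyone else is idle. Pool $j\in S$ receives $\beta_j$, and inactive pools receive nothing.

A player $i\notin S$ has $\alpha_i\le r$ if $i\in W$, and $\alpha_is_i<\epsilon_i$ otherwise. Therefore
$$
v_i(r)=\max\{\epsilon_i,rs_i\}=\begin{cases} rs_i&\text{if } i\in D,\\ \epsilon_i&\text{if } i\notin S\cup D.\end{cases}\tag{2}
$$
In particular $\alpha_i\le r$ for all $i\in D$. Also $k\in D$, because $rs_k=\alpha_ks_k\ge\epsilon_k$. So $\mathbf p$ has rate $r$.

By Lemma 5, every SPO earns at least their benchmark and every active pool pays $r$ per unit. By (2), all other players then earn exactly their benchmarks. By Lemma 3, $\mathbf p$ is a PNE. ∎

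## 5 Conclusion

The stability theorem reduces to comparing each player's utility with one number. The proof also shows where the assumptions on rewards enter. Monotonicity of $\alpha$ serves only to match Definition 7 with the notation of [4]. The formula for $\rho_j$ is used only in Lemma 5 and through $\rho_j(0)=a_j$.

The same construction therefore gives a PNE with operator set $S$ for arbitrary nonnegative pool rewards $\rho_j$, with $a_j$ defined as $\rho_j(0)$. All that is required is that $Del(f)$ be positive and split into amounts $\beta_j\ge0$, $j\in S$, with $\rho_j(\beta_j)-r\beta_j\ge v_j(r)+c_j$.

The condition of Theorem 8 is sufficient but not necessary, and the bound of Lemma 3 need not be attained. Take $a(s)=b(s)=s$, $\tau=10$, $c_{min}=1/2$, and two players with types $(4,1,1)$ and $(1,1,1)$. Let the first be an SPO and the second idle, so that $Del(f)=0$. The second earns their benchmark of $1$. The first earns $3$, below their benchmark of $7/2$, but would get only $1$ by idling and $0$ by delegating, as no other pool is active. The profile is thus a PNE. An exact characterization of stability would have to account for how much stake the other pools can absorb at the full rate.
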